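\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Fundamental Limits of Pooling Matrix Correction in Compressed Sensing Based Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing based group testing infers the infection levels of $p$ subjects, $s$ of whom are infected, from $n$ real-valued pooled results. Mistakes in preparing the pools flip entries of the pooling matrix. It was recently shown that such errors can be corrected without re-testing when few pools are affected. In this paper, we determine what is possible when \emph{every} pool contains many errors and the infection levels are continuously distributed. Let each entry of a Bernoulli pooling matrix be flipped with probability $\epsilon$, where $\log p\ll\epsilon s\ll s$. Let $\sigma$ be the noise level and $h$ the binary entropy. We prove a sharp threshold at
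\[
\frac{s}{n}+\frac{s\,h(\epsilon)}{\log_2(1/\sigma)}=1 .
\]
When the left side is smaller, every flip that affects a result can be corrected, and the signal is recovered with error $\sigma^{1-o(1)}$. When it is larger, every estimator has error at least $\sigma^{o(1)}$, and no pooling design, even an adaptive one, permits exact correction. At higher measurement precision, we give a polynomial-time algorithm that corrects any fixed flip rate $\epsilon<1/2$ from $O(s+\log p)$ tests. It also corrects order $\sqrt s$ adversarial flips per pool among the infected samples, under a budget for each sample which is optimal over all designs.
\end{abstract}

\section{Introduction}

\subsection{Group Testing}
Group testing (GT), introduced by Dorfman~\cite{Dorfman}, finds the few infected members of a population by testing mixtures of their samples. Its quantitative form~\cite{Ghosh} is a compressed sensing (CS) problem. The infection levels form an $s$-sparse vector $\beta^*\in\R^p$, the pools are the rows of a matrix $B\in\{0,1\}^{n\times p}$, and the results are a noisy version of $B\beta^*$.

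\subsection{Errors in Group Membership Specifications}
The pools that are tested need not be the pools that were specified. A sample may be left out or added, two neighbouring samples may be confused, or two results may be exchanged. The data then obey
\begin{equation}\label{eq:model}
z=\widetilde B\beta^*+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
for an unknown binary matrix $\widetilde B\neq B$. Banerjee, Srivastava, Saunderson and Rajwade~\cite{BSSR26} call these discrepancies \textbf{model mismatch errors} (MMEs). They observed that MMEs can be \emph{corrected} from $(z,B)$ alone, because the size of a residual indicates which sample was misplaced. Their method estimates $\beta^*$ from the pools that appear clean and uses this estimate to repair the others.

This leaves three basic questions. Are clean pools needed at all? How many tests, and how much precision, does a given error rate cost? Can errors be corrected efficiently when the possible versions of a pool are too many to list?

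\subsection{Existing Methods for Detecting/Correcting MMEs}
The work in~\cite{BSSR24} detects erroneous pools by debiasing the robust \textsc{Lasso}. For $r$ erroneous pools at unknown positions, the correction guarantee of~\cite{BSSR26} requires $n$ of order $(s+r)^2\log p$, so it covers $r=O(\sqrt n)$. Recovery from gross corruptions~\cite{NguyenTran,Li} tolerates a constant fraction of bad measurements, but relies on the remaining clean ones. Methods for uncertain sensing matrices~\cite{Herman,RT,LW} allow every row to be perturbed. They do not recover the true matrix, and their error bounds do not vanish as $\sigma\to0$. The same error floor appears in the replica analysis of Gaussian perturbations~\cite{KMZ}. Membership errors in Boolean GT are studied in~\cite{Cheraghchi}, and sharp noise thresholds for a shuffled Gaussian design in~\cite{LWX}.

If $B$ is ignored, then~\eqref{eq:model} is a blind mixture of binary sources. Identifiability conditions for such mixtures are given in~\cite{BehrMunk}. The modular version is the \emph{hidden subset sum problem} of cryptography. Nguyen and Stern~\cite{NS} recover the span of the hidden binary vectors by lattice reduction. Coron and Gini recover the vectors themselves in polynomial time, heuristically from order $s^2$ measurements~\cite{CG20} and provably from polynomially many~\cite{CG21}. Lattice reduction has also been used for regression with a known design and discrete coefficients~\cite{GKZ}.

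\subsection{Contributions of this paper}
Our main result, Theorem~\ref{th:threshold}, gives the exact trade-off between tests, precision and errors in a regime where no pool is clean. If each result has $L$ bits of precision and the errors in a pool have entropy $H<L$, then the threshold number of tests is $sL/(L-H)$. Thus an erroneous pool loses just the bits needed to describe its errors. On the scale of bits of accuracy, the transition is all-or-nothing, a phenomenon known for sparse regression with an exact design~\cite{RXZ}.

The formula is what a count of bits suggests. The difficulty is to attain it, since a binary matrix and a sparse error pattern both admit many arithmetic coincidences. We rule out distant false solutions by sorting them according to a small-ball probability, as in the theory of random Bernoulli matrices~\cite{KKS,NV}. We rule out nearby ones by an encoding argument: each unit of rank in the discrepancy takes about $H$ bits to describe, but forces an $L$-bit coincidence on $\beta^*$.

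Theorem~\ref{th:efficient} gives a polynomial-time algorithm for every flip rate below $1/2$, and for mixtures of error types that are unknown to the decoder. Its first step is adapted from~\cite{NS}. Its second step is a linear program in the spirit of $\ell_1$ decoding~\cite{CT} and anchored phase retrieval~\cite{BR,GS}. Theorem~\ref{th:adv} finds the optimal order of the adversarial error budget and covers deterministic designs. Unknown error models and deterministic designs were both left open in~\cite{BSSR26}.

\noindent\textbf{Notations:} Logarithms are to base 2, $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\oplus$ is addition modulo 2. For a matrix $M$, we write $M_{I\cdot}$, $M_{\cdot J}$ and $M_{IJ}$ for its submatrices with rows $I$, columns $J$, or both. We write $m_{\cdot j}$ for its $j$th column. Limits are taken as $s\to\infty$, and `w.h.p.' means with probability $1-o(1)$.

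\section{Techniques for Correction of MMEs in Every Pool}

\subsection{Problem Setup}
The support $S\subset[p]$ of $\beta^*$ is arbitrary and unknown, and its size $s<p$ is known. The non-zero entries are i.i.d.\ uniform on $[1,2]$. Any other fixed interval in $(0,\infty)$ would change only constants. Some condition on the levels is necessary, since flips of two samples with equal levels cannot be told apart. Put
\[
A\triangleq\widetilde B_{\cdot S},\qquad E\triangleq A\oplus B_{\cdot S},\qquad L\triangleq\log(1/\sigma).
\]
The matrix $E$ marks the \emph{effective} flips. Flips outside $S$ have no influence on $z$.

\begin{definition}[Exact Correction]
A decoder achieves \emph{exact correction} if it outputs $S$ and $A$. Its signal estimate $\hat\beta$ is the least squares fit of $z$ on the columns that it outputs. \hfill$\blacksquare$
\end{definition}

\noindent\textbf{Independent Flip Model (\textsf{IFM}):} Each entry of $B$ is flipped with probability $\epsilon$, independently of everything else. The mean number of effective flips in a pool and their entropy are
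\[
k\triangleq\epsilon s,\qquad H\triangleq s\,h(\epsilon).
\]

\subsection{Algorithm: Correction at the Threshold}
Let $\zeta\triangleq(k^{-1}\log p)^{1/4}$ and $\tau\triangleq s\sigma$.

\begin{definition}[Explanations]
A binary matrix with $n$ rows and $s$ columns is \emph{typical} if its row sums lie in $(1\pm\zeta)k$ and its column sums lie in $(1\pm\zeta)\epsilon n$. A \emph{candidate} is a pair $(S',E')$, where $S'\subset[p]$ has size $s$ and $E'$ is a typical matrix with columns indexed by $S'$. An \emph{explanation} is a candidate together with a vector $\beta'\in[1,2]^{S'}$ such that
$\|z-(B_{\cdot S'}\oplus E')\beta'\|_\infty\le\tau$. \hfill$\blacksquare$
\end{definition}

Alg.~\ref{alg:typ} is a typical set decoder and takes exponential time.

\begin{algorithm}[h]
\caption{Correction by Exhaustive Search}\label{alg:typ}
\begin{algorithmic}[1]
\STATE For each candidate $(S',E')$, test whether some $\beta'$ makes it an explanation.
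\STATE \textbf{return} $S'$ and $B_{\cdot S'}\oplus E'$ for the first candidate that passes.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm: Correction in Polynomial Time}
Alg.~\ref{alg:lll} corrects the matrix column by column, before anything is known about $\beta^*$. Integer relations among the rows of $A$ appear as near-relations among the results, and these reveal the column space $V$ of $A$. A specified column of an infected sample is then a corrupted copy of a vector in $V$.

\begin{algorithm}[h]
\caption{Correction by Lattice Reduction and Linear Programming}\label{alg:lll}
\begin{algorithmic}[1]
\STATE Set $Q=n^{2n(2s+1)}$ and round $Qz$ to the nearest $y\in\Z^n$.
\STATE Compute an LLL-reduced basis $(u_i,u_i^\top y)_{i\in[n]}$ of the lattice $\{(u,u^\top y):u\in\Z^n\}$.
\STATE Let $V$ be the orthogonal complement of $u_1,\dots,u_{n-s}$ in $\R^n$.
\STATE For each $j\in[p]$, minimize $\|x-b_{\cdot j}\|_1$ over $x\in V\cap[0,1]^n$.
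\STATE \textbf{return} the $s$ indices with the smallest optimal values, and their minimizers.
\end{algorithmic}
\end{algorithm}

The input $y$ has $O(sn\log n)$ bits per entry. Hence the algorithm uses a number of bit operations that is polynomial in $n$ and $p$. It needs no knowledge of the error model.

\section{Theoretical Results}
All proofs are in the supplementary material.

\subsection{Sharp threshold for MME correction}
We make the following assumptions in this subsection.
\begin{itemize}
\item \textbf{A1:} The entries of $B$ are i.i.d.\ Bernoulli($\theta$), with $\theta\in(0,1)$ fixed.
\item \textbf{A2:} The errors follow the \textsf{IFM}, with $\epsilon\to0$ and $k/\log p\to\infty$.
\item \textbf{A3:} $n/s\to\gamma$ and $L/H\to\lambda$ for some $\gamma,\lambda\in(0,\infty)$.
\end{itemize}

\begin{theorem}\label{th:threshold}
Under \textbf{A1}--\textbf{A3}, the following statements hold.
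\begin{enumerate}
\item[(1)] If $1/\gamma+1/\lambda<1$, then w.h.p.\ Alg.~\ref{alg:typ} achieves exact correction and $\|\hat\beta-\beta^*\|_2\le\sigma^{1-o(1)}$.
\item[(2)] If $1/\gamma+1/\lambda>1$, then for every fixed $\delta>0$ and every estimator $\hat\beta$, even one that is given $S$,
\[
P\big(\|\hat\beta-\beta^*\|_\infty\le\sigma^{\delta}\big)\to0 .
\]
\item[(3)] If $1/\gamma+1/\lambda>1$, then every decoder achieves exact correction with probability $o(1)$. This holds without \textbf{A1}, even if $S$ is known and each pool is specified after seeing the earlier results. \hfill$\blacksquare$
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item W.h.p.\ every pool has $(1+o(1))k$ effective flips. A method that discards erroneous pools is therefore left with no data.
\item If $L=2H$, the threshold is $2s$ tests. As $L/H$ grows it approaches $s$, which is needed even when there are no errors and $S$ is known.
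\item The flip rate may tend to zero arbitrarily slowly. The threshold does not involve $p$ because the cost $s\log p$ of locating $S$ is $o(sL)$.
\item By Result (3), every Bernoulli($\theta$) design is asymptotically optimal for correction, and adaptivity gives no gain.
\end{enumerate}

\subsection{Efficient correction of random MMEs}

\begin{theorem}\label{th:efficient}
Let $L\ge6sn\log n$. In each of the following cases, w.h.p.\ Alg.~\ref{alg:lll} achieves exact correction and $\|\hat\beta-\beta^*\|_2=O(\sigma)$.
\begin{enumerate}
\item[(1)] $B$ is i.i.d.\ Bernoulli($1/2$), the errors follow the \textsf{IFM} with any $\epsilon<1/2$, and
\[
n\ge C\,\frac{s+\log p}{(1-2\epsilon)^2},
\]
where $C$ is an absolute constant.
\item[(2)] $\widetilde B$ is an arbitrary reordering of the rows of an i.i.d.\ Bernoulli($1/2$) matrix, it differs from $B$ in at most $c_\delta n$ entries of each column, and $n\ge\max\{(1+\delta)s,\,C_\delta\log p\}$. Here $\delta>0$ is any fixed number, and $c_\delta,C_\delta>0$ depend only on $\delta$. \hfill$\blacksquare$
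\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item For fixed $\epsilon>0$ and $p\ge2s$, the order $s+\log p$ is optimal. The levels require $n\ge s$. Also, the specified column of an infected sample affects the data only through a binary symmetric channel, so Fano's inequality gives $n=\Omega(\log p)$.
\item Flips and exchanges of entries, at positions chosen independently of $B$, preserve the Bernoulli($1/2$) law. Result (2) therefore covers any unknown mixture of such errors and permutation errors within the budget.
\item The precision exceeds that of Theorem~\ref{th:threshold}, and there is an obstacle to lowering it. Given a subset sum instance $y=\sum_je_jx_j$, with $e_j\sim$ Bernoulli($\epsilon$) and $x_j$ uniform on $\pm[1,2]$, set $\beta^*_j=|x_j|$ and $b_{1j}=1\{x_j<0\}$. Then $z_1=\sum_jb_{1j}\beta_j^*+y+\eta_1$, and the other pools can be simulated. So exact correction solves the instance. For fixed $\epsilon$, the standard polynomial-time attack~\cite{LO,Frieze} needs weights with order $s^2$ bits.
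\end{enumerate}

\subsection{Adversarial MMEs and deterministic designs}

\begin{definition}[Spread Matrices]
Let $0<\alpha\le1$. A matrix $M$ with $n$ rows is \emph{$\alpha$-spread} if
$\|Mw\|_1\ge\alpha\max\{n\|w\|_2,\ \sqrt n\,\|Mw\|_2\}$ for all $w$. \hfill$\blacksquare$
\end{definition}

\begin{theorem}\label{th:adv}
Let $B\in\{0,1\}^{n\times p}$ and $s\ge2$.
\begin{enumerate}
\item[(1)] Suppose that every $s+1$ columns of $B$ form an $\alpha$-spread matrix, and that $L\ge6sn\log n$. Let an adversary who knows $B$, $\beta^*$ and $\eta$ flip at most $\alpha^2n/(16\sqrt s)$ entries of each column. Then w.h.p.\ Alg.~\ref{alg:lll} achieves exact correction and $\|\hat\beta-\beta^*\|_2=O(\sigma/\alpha)$.
\item[(2)] For every $B$ and $S$, flipping at most $\lceil2n/\sqrt{s-1}\rceil$ entries of each column can make $\rank A<s$. Then $\beta^*$ is not identifiable, even if $\sigma=0$. \hfill$\blacksquare$
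\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item By Lemma~\ref{le:spread} and a union bound, a Bernoulli($1/2$) matrix with $n\ge Cs\log(ep/s)$ satisfies the hypothesis w.h.p.\ with constant $\alpha$. The critical adversarial flip rate is thus $\Theta(s^{-1/2})$, or $\Theta(\sqrt s)$ effective flips per pool on average. For random flips the critical rate is $1/2$.
\item For an explicit design, let the rows of $B$ list a sample space in which all parities of one to four coordinates have bias at most $(s+2)^{-2}$. This is possible with $n=O(s^4\log^2p)$~\cite{AGHP}. For $(s+1)$-sparse $w$, put $x=(w,\sum_jw_j)$. Expanding in the signs $2b_{ij}-1$ shows that a random entry of $2Bw$ has second moment in $(1\pm\frac12)\|x\|_2^2$ and fourth moment at most $4\|x\|_2^4$. H\"older's inequality then gives a constant $\alpha$.
\end{enumerate}

\section{Conclusions}
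Correction of a pooling matrix needs no clean pools. In the regime of Theorem~\ref{th:threshold}, its cost is the entropy of the errors, paid in measurement precision, and the error floor associated with matrix uncertainty disappears once this cost is met. The precision involved is far beyond that of present laboratory assays, and the converse shows that no design or decoder can avoid this. We have not determined the sharp constant for a fixed flip rate $\epsilon$, or for $k=O(\log p)$. It also remains open whether a polynomial-time decoder can work at the precision of Theorem~\ref{th:threshold}.

\section*{Supplementary Material: Proof of Theoretical Results}

\subsection*{A. Proof of Theorem~\ref{th:threshold}}

\noindent\textbf{Preliminaries:} Assumptions \textbf{A2} and \textbf{A3} give
\[
H=(1+o(1))\,k\log(1/\epsilon),\qquad \log s\le\log p=o(k),\qquad k=o(H),\qquad L=\Theta(H)=o(s).
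\]
In particular, factors $p^{O(1)}$ and $2^{O(k)}$ are $2^{o(L)}$. We use three elementary facts.
\begin{itemize}
\item[\textbf{F1}] For fixed $a>0$ and $N=O(s)$, at most $2^{(a+o(1))H}$ vectors in $\{0,\pm1\}^N$ have at most $(a+o(1))k$ non-zero entries.
\item[\textbf{F2}] If $M$ is an integer matrix with independent rows, then $M\beta^*_S$ has density at most 1. Indeed, condition on the coordinates outside a non-singular maximal minor, whose determinant has modulus at least 1.
\item[\textbf{F3}] If a vector has independent entries whose atoms are all at most $q$, then it lies in a fixed subspace of codimension $g$ with probability at most $q^g$~\cite{Odlyzko}. Indeed, on that subspace some $g$ coordinates are determined by the others.
\end{itemize}

Let $\mathcal G$ be the event that $E$ is typical and $\|\eta\|_\infty\le\tau$. Since $\zeta^2k\gg\log s$, Chernoff's bound shows that $\mathcal G$ holds w.h.p. On $\mathcal G$ the truth is an explanation.

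For a candidate $(S',E')$, put $U=S\cup S'$, $D=S\setminus S'$ and $m=|D|$. Extend $E'$ and $\beta'$ by zeros to $U$, and define
\[
X=B_{\cdot U}\oplus E',\qquad F=A-X_{\cdot S},\qquad G=F_{\cdot,S\cap S'},\qquad t=m+\rank G .
\]
The matrix $F$ has entries in $\{0,\pm1\}$, its support is that of $E\oplus E'_{\cdot S}$, and $\rank F\le t$. The candidate is the true one if and only if $t=0$. On $\mathcal G$, any explanation gives a vector $v=\beta^*_U-\beta'$ with
\begin{equation}\label{eq:v}
\|Xv+F\beta^*_S\|_\infty\le2\tau,\qquad v_D=\beta^*_D .
\end{equation}
Round $v$ to the nearest point $w$ of the grid $\mathcal V=\sigma\Z^U\cap[-3,3]^U$. Then
\begin{equation}\label{eq:w}
\|Xw+F\beta^*_S\|_\infty\le3\tau .
\end{equation}
Call $w\in\mathcal V$ \emph{admissible} if $w_D$ is the rounding of $\beta^*_D$. Given $\beta^*$ and $S'$, at most $(7/\sigma)^s=2^{sL+o(sL)}$ vectors are admissible. Let $\mathcal K(S',w)$ be the number of typical $E'$ satisfying~\eqref{eq:w}. With $\kappa=\theta(1-\theta)$, define
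\[
\phi(x)=1-\kappa(1-\cos x),\qquad
\rho(w)=\tau\int_0^{1/\tau}\prod_{j\in U}\phi(\omega w_j)\,d\omega\ \in(0,1].
\]
Let $\Ex'$ denote expectation given $\beta^*$ and the row sums of $E$. Lemmas~\ref{le:moment} and~\ref{le:count} below show that, w.h.p.\ over the conditioning and uniformly in $S'$ and $w$,
\begin{align}
\Ex'\mathcal K(S',w)&\le2^{\gamma mH+o(sL)}\big(2^{n(H-L)}+\rho(w)^n\big),\label{eq:moment}\\
\sum_{w\in\mathcal V}\rho(w)^{|U|}&\le2^{o(sL)}.\label{eq:count}
\end{align}

\noindent\textbf{Proof of Result (1):} Here $\gamma>1$, $\lambda>1$ and $\Delta\triangleq\gamma(1-1/\lambda)-1>0$. Fix $\delta>0$ with
\begin{equation}\label{eq:delta}
1+4\delta<\gamma,\qquad 1+6\delta<(1-\delta)\lambda,
\end{equation}
and put $K=3\gamma$ and $c=\delta^2/(17K)$. We exclude explanations with $t>cs$, and then those with $1\le t\le cs$.

\smallskip
\noindent\textbf{Distant explanations ($t>cs$):} Let $\delta_2=c(1-1/\lambda)/8$. Fix $\delta_1\in(0,c/2)$ such that
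$\gamma\delta_1<\min\{\Delta,\ \delta_2(\gamma-1-\delta_1)\}$.
There are only $2^{o(sL)}$ sets $S'$. It therefore suffices to bound by $2^{-\Omega(sL)}$, for fixed $S'$, the probability of a solution of~\eqref{eq:w} in each of three cases.

\emph{Case 1: $m\ge\delta_1s$.} Lemma~\ref{le:moment}(b) gives $\Ex'\mathcal K(S',w)\le2^{n(H-L)+o(sL)}$ for admissible $w$. The sum over these $w$ is at most $2^{-(\Delta-o(1))sL}$.

\emph{Case 2: $m<\delta_1s$ and $\rho(w)\le2^{-\delta_2L}$.} Here $\rho(w)^n\le2^{-\delta_2L(n-|U|)}\rho(w)^{|U|}$. By~\eqref{eq:moment}, \eqref{eq:count} and $H\le L$, the sum of $\Ex'\mathcal K(S',w)$ over such admissible $w$ is at most
\[
2^{(\gamma\delta_1+o(1))sL}\big(2^{-\Delta sL}+2^{-\delta_2(\gamma-1-\delta_1)sL}\big)=2^{-\Omega(sL)} .
\]

\emph{Case 3: $m<\delta_1s$ and $\rho(w)>2^{-\delta_2L}$.} By~\eqref{eq:count}, $\mathcal V$ contains at most $2^{2\delta_2sL+o(sL)}$ such vectors, and this set does not depend on $\beta^*$. Since $\rank F\ge t-m>cs/2$, some set $R$ of $r=\lceil cs/2\rceil$ rows of $F$ is independent. Now condition on $B$ and $E$. By \textbf{F1} there are at most $2^{rH+o(sL)}$ choices of $(R,E'_{R\cdot})$, and each determines $X_{R\cdot}$ and $F_{R\cdot}$. By \textbf{F2}, the rows $R$ of~\eqref{eq:w} hold with probability at most $(6\tau)^r$. The total is at most
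$2^{2\delta_2sL-r(L-H)+o(sL)}=2^{-(2\delta_2-o(1))sL}$.

\smallskip
\noindent\textbf{Nearby explanations ($1\le t\le cs$), encoding:} Condition on a typical $E$ that satisfies Lemma~\ref{le:overlap}. We show that each candidate has slightly more than $s$ rows which retain all of its rank and have a short description.

Call row $i$ \emph{heavy} if $F$ has more than $\delta k$ non-zero entries in it, or if $E'$ has more than $\delta k$ ones in it among the columns $S'\setminus S$. Call the other rows \emph{light}. Suppose that a heavy row of the first kind has $x$ non-zero entries of $F$ inside the support of $E$, and $y$ outside. Typicality gives $y-x\le2\zeta k$, so $x\ge(x+y)/3$ for large $s$. Every row and column of $F$ has at most $Kk$ non-zero entries. Applying Lemma~\ref{le:overlap} to $F$ with all other rows set to zero, we find at most $16Kt/\delta$ rows of the first kind. The column sums of $E'$ allow at most $Km/\delta$ rows of the second kind. Hence there are at most $17Kt/\delta\le\delta s$ heavy rows.

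Choose a set $R_1$ of $r_1$ light rows that form a basis for the light rows of $G$. Choose $r_1$ columns $J$ with $G_{R_1J}$ invertible. Add a set $R_2$ of $r_2$ heavy rows so that $R=R_1\cup R_2$ is a basis for all rows of $G$. Then $t=m+r_1+r_2$.

Let $J^+=J\cup(S'\setminus S)$. By averaging over the cyclic intervals of $[n]$ of length $\lceil(1+4\delta)s\rceil$, there is one, say $I_0$, such that at most a fraction $(1+\zeta)\epsilon$ of the entries of $E'_{I_0J^+}$ are ones. Let $I$ consist of $R$ and the light rows of $I_0$, so that $|I|\ge(1+3\delta)s$. We call $(S',I,R,E'_{I\cdot},F_{I\cdot})$ the \emph{sketch} of the candidate. To specify it, record:
\begin{enumerate}
\item[(a)] the sets $D$, $S'\setminus S$, $R_1$, $R_2$, $J$, the heavy rows, and the first element of $I_0$. This takes $O(t\log p)=o(Ht)$ bits.
\item[(b)] the rows $R_2$ of $E'$. This takes $(1+o(1))Hr_2$ bits.
\item[(c)] the rows $R_1$ of $F$ and of $E'_{\cdot,S'\setminus S}$. This takes $(2\delta+o(1))Hr_1$ bits.
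\item[(d)] the block $E'_{I_0J^+}$. This takes $|I_0||J^+|\,h((1+\zeta)\epsilon)=(1+4\delta+o(1))H(r_1+m)$ bits.
\item[(e)] the signs of the non-zero entries of $F_{R_2\cdot}$ and $F_{I,J\cup D}$. Their positions are determined by $E$ and (b)--(d), so this takes $O(kt)=o(Ht)$ bits.
\end{enumerate}
Each light row $i\in I_0$ of $G$ equals $G_{iJ}G_{R_1J}^{-1}G_{R_1\cdot}$. Thus (a)--(e) determine $F_{I\cdot}$, and then $E'_{I\cdot}$. It follows that all sketches with parameter $t$, for all values of $B$, belong to a family which depends only on $E$ and has size at most
\begin{equation}\label{eq:sketch}
2^{(1+6\delta+o(1))Ht}.
\end{equation}

\noindent\textbf{Nearby explanations, probability of a sketch:} Fix a sketch. We bound the probability, over $B$ and $\beta^*$, that some $v$ satisfies~\eqref{eq:v} on the rows $I$. We treat $F_{I\cdot}$ as a fixed matrix and drop the requirement that its signs agree with $B$, which only enlarges the event.

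Let $W$ be the column space of $F_{I\cdot}$. Then $|I|-|U|-\dim W\ge3\delta s-2t\ge\delta s$. Apply Lemma~\ref{le:sing} to $X_{I\cdot}$ with $d=\lceil\delta t\rceil$. Outside an event of probability $2^{-\Omega(st)}$, it gives a subspace $Z$, independent of $\beta^*$, with $\dim Z<\delta t$ and
\[
\dist(v,Z)\le2n\dist(X_{I\cdot}v,W)\le4n^{3/2}\tau .
\]
By~\eqref{eq:v}, the vector $(F_{R\cdot}\beta^*_S,\ \beta^*_D)\in\R^t$ is then within $s^{O(1)}\tau$ of the subspace
$\{(-X_{R\cdot}u,\ u_D):u\in Z\}$.
This vector has norm $s^{O(1)}$, so it is confined to a set of volume at most $s^{O(t)}\tau^{(1-\delta)t}$. It is the image of $\beta^*_S$ under an integer matrix of rank $t$, because the rows of $G_{R\cdot}$ are independent. By \textbf{F2}, the probability for this sketch is at most
\[
2^{-\Omega(st)}+s^{O(t)}\tau^{(1-\delta)t}\le2^{-(1-\delta-o(1))Lt},
\]
where we used $L=o(s)$. By~\eqref{eq:delta} and~\eqref{eq:sketch}, the sum over all sketches and all $t\ge1$ is at most $\sum_{t\ge1}2^{-\Omega(Ht)}=o(1)$.

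Thus w.h.p.\ every explanation has $t=0$, and Alg.~\ref{alg:typ} returns $S$ and $A$. Finally, given $E$, Lemma~\ref{le:sing} with $W=\{0\}$ and $d=1$ shows that w.h.p.\ the least singular value of $A$ is at least $1/(2n)$. Hence $\|\hat\beta-\beta^*\|_2\le2n^{3/2}\tau=\sigma^{1-o(1)}$.

\smallskip
\noindent\textbf{Proof of Result (2):} The hypothesis $1/\gamma+1/\lambda>1$ gives
\begin{equation}\label{eq:below}
(n-s)_+L-nH=-\Omega(sL).
\end{equation}
We may assume that $\delta<1$ and that the estimator is deterministic. Given $(S,B,z)$, draw $(\beta',E')$ from the posterior law of $(\beta^*_S,E)$, independently of the truth. If the estimator succeeds with probability $a$, then by Jensen's inequality both $\beta'$ and $\beta^*_S$ are within $\sigma^\delta$ of it with probability at least $a^2$. The posterior draw has the same joint law with the data as the truth, so w.h.p.\ $(S,E',\beta')$ is an explanation. It is thus enough to show that $P(\mathcal C)\to0$, where $\mathcal C$ is the event that $(S,E',\beta')$ is an explanation and $\|\beta'-\beta^*_S\|_\infty\le2\sigma^\delta$.

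Let $f$ be the density of $z$ given $B$. W.h.p.\ $\|z\|_\infty\le3s$. This cube has volume $(6s)^n$, so w.h.p.\ $f(z)\ge s^{-2n}$. A typical matrix has prior probability at most $\epsilon^{(1-\zeta)nk}=2^{-nH+o(sL)}$. The noise density is at most $\sigma^{-n}$, and each grid point $w$ accounts for a set of $\beta'$ of volume at most $\sigma^s$. On $\mathcal G\cap\{f(z)\ge s^{-2n}\}$, Bayes' formula and~\eqref{eq:w} therefore give
\[
P(\mathcal C\mid\beta^*,E,B,\eta)\le2^{n(L-H)-sL+o(sL)}\sum_{w\in\mathcal V:\ \|w\|_\infty\le3\sigma^\delta}\mathcal K(S,w).
\]
The sum has at most $2^{(1-\delta)sL+o(sL)}$ terms. Also $\sum_{w\in\mathcal V}\rho(w)^n\le2^{(s-n)_+L+o(sL)}$. This follows from~\eqref{eq:count} directly if $n\ge s$, and by H\"older's inequality if $n<s$. By~\eqref{eq:moment} with $m=0$, the $\Ex'$-expectation of the right side is at most
\[
2^{o(sL)}\big(2^{-\delta sL}+2^{(n-s)_+L-nH}\big),
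\]
which tends to zero by~\eqref{eq:below}.

\smallskip
\noindent\textbf{Proof of Result (3):} Fix any internal randomness of the design and the decoder. Then $B$ is a function of $z$, and exact correction yields a function $\hat E(z)$ equal to $E$. Fix $\delta>0$ and let $r=\min\{n,\lfloor(1-\delta)s\rfloor\}$. Given the past, each row of $A$ has independent entries with atoms at most $1-\epsilon$. By \textbf{F3}, $P(\rank A<r)\le n(1-\epsilon)^{\delta s}=o(1)$.

Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. The joint density of $(E,z)$ is
\[
P(E)\int_{[1,2]^S}\prod_{i=1}^n\varphi\big(z_i-(A\beta)_i\big)\,d\beta ,
\]
where $A$ is determined by $(E,z)$. If $\rank A\ge r$, keep the factors of $r$ independent rows and bound each other factor by $1/\sigma$. By \textbf{F2}, the integral is at most $\sigma^{-(n-r)}$. Now restrict to typical $E$, set $E=\hat E(z)$, and integrate over $\|z\|_\infty\le3s$. The probability of success is at most
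\[
o(1)+(6s)^n\,2^{(n-r)L-nH+o(sL)} .
\]
By~\eqref{eq:below}, this is $o(1)$ for small enough $\delta$. This completes the proof. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{th:efficient}}
In both cases Lemma~\ref{le:spread} shows that w.h.p.\ $A$ is $\alpha$-spread, where $\alpha$ is an absolute constant in (1) and depends on $\delta$ in (2). In particular $\|Aw\|_2\ge\alpha\sqrt n\|w\|_2$ for all $w$. So $\rank A=s$, and by Lemma~\ref{le:lll}, w.h.p.\ $V$ is the column space of $A$. Since $\|\eta\|_2\le2\sigma\sqrt n$ w.h.p., exact correction gives $\|\hat\beta-\beta^*\|_2\le2\sigma/\alpha$. It remains to analyze Steps 4 and 5.

\noindent\textbf{Proof of Result (1):} Let $\mu=1-2\epsilon$. Since $B$ is uniform, $A$ is independent of $E$ and of the columns of $B$ outside $S$. Define
\[
g_j=\one-2b_{\cdot j}-\mu(\one-2a_{\cdot j})\quad(j\in S),\qquad g_j=\one-2b_{\cdot j}\quad(j\notin S).
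\]
Given $A$, each $g_j$ has independent, centered and bounded entries. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $V$ with at most $5^s$ points. W.h.p., for all $j\in[p]$ and $y\in V$,
\[
|g_j^\top y|\le T\|y\|_2,\qquad T=O\big(\sqrt{s+\log p}\big).
\]
For $x\in[0,1]^n$ we have $\|x-b_{\cdot j}\|_1=\|b_{\cdot j}\|_1+(\one-2b_{\cdot j})^\top x$.

Let $j\in S$, let $x\ne a_{\cdot j}$ be feasible, and put $y=x-a_{\cdot j}\in V$. The box constraint gives $(\one-2a_{\cdot j})^\top y=\|y\|_1$. For large $C$,
\[
\|x-b_{\cdot j}\|_1-\|a_{\cdot j}-b_{\cdot j}\|_1=\mu\|y\|_1+g_j^\top y\ge(\mu\alpha\sqrt n-T)\|y\|_2>0 .
\]
Thus $a_{\cdot j}$ is the unique minimizer. By Hoeffding's inequality, w.h.p.\ the optimal value is at most $\epsilon n+\sqrt{n\log p}$ for all $j\in S$, and at least $n/2-\sqrt{n\log p}-T\sqrt n$ for all $j\notin S$. As $n/2-\epsilon n=\mu n/2$, Step 5 selects $S$ when $C$ is large.

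\noindent\textbf{Proof of Result (2):} Being spread does not depend on the order of the rows. By Lemma~\ref{le:spread} and $n\ge C_\delta\log p$, w.h.p.\ all the matrices $[A,\tilde b_{\cdot j}]$ with $j\notin S$ are $\alpha$-spread. Take $c_\delta=\alpha^2/16$.

For $j\in S$, let $T_j$ be the set of wrong entries in column $j$. For non-zero $y\in V$, we have $\|y_{T_j}\|_1\le\sqrt{c_\delta n}\,\|y\|_2\le\|y\|_1/4$. Hence
\begin{equation}\label{eq:l1}
\|a_{\cdot j}+y-b_{\cdot j}\|_1-\|a_{\cdot j}-b_{\cdot j}\|_1\ge\|y\|_1-2\|y_{T_j}\|_1>0 .
\end{equation}
So $a_{\cdot j}$ is the unique minimizer, with value at most $c_\delta n$. For $j\notin S$ and $x\in V$, we have $\|x-b_{\cdot j}\|_1\ge\|x-\tilde b_{\cdot j}\|_1-c_\delta n\ge(\alpha-c_\delta)n>c_\delta n$. This completes the proof. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{th:adv}}
\noindent\textbf{Proof of Result (1):} Let $q=\alpha^2n/(16\sqrt s)$. For non-zero $w\in\R^S$, put $y=Aw$ and $y'=B_{\cdot S}w$. For any set $T$ of at most $q$ rows,
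\[
\|y-y'\|_1\le q\sqrt s\,\|w\|_2\le\tfrac1{16}\|y'\|_1,\qquad
\|y'_T\|_1\le\sqrt q\,\|y'\|_2\le\tfrac14\|y'\|_1 .
\]
Thus $\|y\|_1\ge\frac{15}{16}\|y'\|_1\ge\frac{15}{16}\alpha n\|w\|_2$ and $\|y_T\|_1\le\frac5{16}\|y'\|_1\le\frac13\|y\|_1$. In particular, the least singular value of $A$ is at least $\frac{15}{16}\alpha\sqrt n$. The event in Lemma~\ref{le:lll} does not depend on $A$, so w.h.p.\ $V$ is correct for every choice of the adversary. By~\eqref{eq:l1}, for $j\in S$ the unique minimizer is $a_{\cdot j}$, with value at most $q$. For $j\notin S$ and any $w$,
\[
\|Aw-b_{\cdot j}\|_1\ge\alpha n\sqrt{1+\|w\|_2^2}-q\sqrt s\,\|w\|_2\ge\tfrac{15}{16}\alpha n>q .
\]
This proves exact correction. The error bound follows from the bound on the singular value.

\noindent\textbf{Proof of Result (2):} Keep $s'$ of the columns in $S$, where $s'\in\{s-1,s\}$ is even. Let $w$ be a uniformly random sign vector on these columns with sum zero, and put $d_i=\sum_jb_{ij}w_j$. The entries of $w$ are negatively correlated, so $\Ex d_i^2\le s'$. We can therefore fix $w$ with $\sum_i|d_i|\le n\sqrt{s'}$.

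If $d_i>0$, then flipping an entry of row $i$ with $(b_{ij},w_j)=(1,1)$ or $(0,-1)$ lowers $d_i$ by one. There are $s'/2+|d_i|$ such entries. The case $d_i<0$ is symmetric. Spread $|d_i|$ flips evenly, as fractions, over these entries. Each entry receives at most 1, and each column receives at most $\sum_i2|d_i|/s'\le2n/\sqrt{s'}$. By integrality of network flows, there is a choice of whole flips with at most $\lceil2n/\sqrt{s'}\rceil$ in each column. After these flips, $Aw=0$. \hfill$\blacksquare$

\subsection*{D. Supporting Lemmas}
Lemmas~\ref{le:moment}--\ref{le:overlap} assume \textbf{A1}--\textbf{A3} and use the notation of Part A.

\begin{lemma}[Number of Consistent Error Patterns]\label{le:moment}
Fix $\delta_1>0$. W.h.p.\ over $\beta^*$ and the row sums of $E$, the following hold uniformly in $S'$ and $w\in\mathcal V$.
\begin{enumerate}
\item[(a)] The bound~\eqref{eq:moment} holds.
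\item[(b)] If $m\ge\delta_1s$ and $w$ is admissible, then $\Ex'\mathcal K(S',w)\le2^{n(H-L)+o(sL)}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:moment}:}
\emph{Equidistribution.} Let $g$ be a fixed $2\pi$-periodic, 1-Lipschitz function with $|g|\le1$ and mean $\bar g$ over a period. For $\omega\ge s$ we have $|\Ex g(\omega\beta_j^*)-\bar g|\le4\pi/s$. By Hoeffding's inequality, the average over $j\in S$ deviates from its mean by more than $2\sqrt{L/s}$ with probability at most $2e^{-2L}$. The interval $[s,1/\tau]$ has a $1/s$-net with at most $2^L$ points. Hence w.h.p.
\begin{equation}\label{eq:equi}
\Big|\frac1s\sum_{j\in S}g(\omega\beta^*_j)-\bar g\Big|\le\nu\triangleq3\sqrt{L/s}=\epsilon^{1/2-o(1)}\qquad\text{for all }\omega\in[s,1/\tau].
\end{equation}
We use this for $g=\cos$, and for $g_a(x)=(a-1+\cos x)_+$ with a small constant $a$ chosen below. We also assume that the row sums $k_i$ of $E$ lie in $(1\pm\zeta)k$. Put $k_+=\lfloor(1+\zeta)k\rfloor$.

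\emph{One row.} Under $\Ex'$ the rows of $(B,E)$ are independent, and row $i$ of $E$ is a uniform $k_i$-subset $e$ of $S$. Let $b$ and $x$ be the $i$th rows of $B_{\cdot U}$ and $X$. Let $e'$ be the part in $S$ of the support of row $i$ of $E'$. Row $i$ of~\eqref{eq:w} implies that, for some choice of signs,
\begin{equation}\label{eq:row}
\Big|x\cdot w+\sum_{j\in e}\pm\beta^*_j+\sum_{j\in e'}\pm\beta^*_j\Big|\le3\tau .
\end{equation}
We take a union bound over the signs. For fixed $E'$, the vector $x$ is $b$ with at most $2k$ entries flipped. So replacing $x$ by $b$ changes the probability by a factor $2^{O(k)}$. Note that $|\Ex e^{\mathrm iyb_j}|=\sqrt{1-2\kappa(1-\cos y)}\le\phi(y)$. Esseen's inequality~\cite{Esseen} states that, for an absolute constant $C$ and any real random variable $Y$,
\[
\sup_yP(|Y-y|\le3\tau)\le C\tau\int_0^{1/\tau}|\Ex e^{\mathrm i\omega Y}|\,d\omega .
\]

\emph{Part (b).} Since $\bar g_a=O(a^{3/2})$, we can fix $a$ so small that~\eqref{eq:equi} gives
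\[
\sum_{j\in D}(1-\cos\omega\beta^*_j)\ge am-\sum_{j\in S}g_a(\omega\beta^*_j)\ge a\delta_1s/2\qquad(s\le\omega\le1/\tau).
\]
Replacing $\beta^*_D$ by $w_D$ changes the left side by at most 1. Hence $\rho(w)\le s\tau+e^{-\Omega(s)}=2^{-L+o(L)}$. By Esseen's inequality, each of the at most $2^{H+o(H)}$ choices of row $i$ of $E'$ satisfies~\eqref{eq:row} with probability at most $2^{O(k)}\rho(w)$. Multiplying over the rows proves (b).

\emph{Part (a).} Fix the $m$ columns of $E'$ in $S'\setminus S$. There are at most $2^{nm\,h((1+\zeta)\epsilon)}=2^{\gamma mH+o(sL)}$ choices. For the rest of $E'$, keep only the constraints $e'\subseteq S$ and $|e'|\le k_+$ in each row.

Let $Y_l$ be a sum of $l$ independent uniform draws from the $2s$ numbers $\pm\beta^*_j$, $j\in S$. Its characteristic function is $(s^{-1}\sum_{j\in S}\cos\omega\beta^*_j)^l$. Splitting Esseen's integral at $\omega=s$ and using~\eqref{eq:equi}, we get
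\[
P(|b\cdot w+Y_l|\le3\tau)\le C\big(s\tau+\nu^l\rho(w)\big).
\]
A pair of signed sets of sizes $k_i$ and $l$ corresponds to $k_i!\,l!$ of the $(2s)^{k_i+l}$ sequences of draws. So the expected number of sets $e'$ that fit row $i$ is at most
\[
2^{O(k)}\sum_{l\le k_+}\binom{s}{k_i}^{-1}\frac{(2s)^{k_i+l}}{k_i!\,l!}\big(s\tau+\nu^{k_i+l}\rho(w)\big)
\le2^{O(k)}\sum_{l\le k_+}\frac{s^l}{l!}\big(s\tau+\nu^{k_i+l}\rho(w)\big).
\]
For $y\ge k_+$ we have $\sum_{l\le k_+}y^l/l!\le(3y/k_+)^{k_+}$. Apply this with $y=s$ and $y=s\nu$. Since
\[
(3s/k_+)^{k_+}=2^{H+o(H)},\qquad \nu^{k_i+k_+}=2^{-H+o(H)},
\]
the expected number is at most $2^{o(L)}(2^{H-L}+\rho(w))$. Multiplying over the $n$ rows proves (a). \hfill$\blacksquare$

\begin{lemma}[Few Vectors Have Large $\rho$]\label{le:count}
The bound~\eqref{eq:count} holds for every $U$ with $u=|U|\le2s$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:count}:} The function $\phi$ is the characteristic function of a variable that equals $\pm1$ with probability $\kappa/2$ each, and $0$ otherwise. Let $\xi\in\R^u$ and $\Xi\in\R^{u\times u}$ have i.i.d.\ entries with this law. Since $\phi\ge0$, for a standard normal $g$ we have
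\[
\Ex e^{-(\xi\cdot w)^2/(2\tau^2)}=\Ex\prod_j\phi(gw_j/\tau)\ge\rho(w)/3 .
\]
Therefore $\sum_w\rho(w)^u\le3^u\,\Ex\sum_we^{-\|\Xi w\|_2^2/(2\tau^2)}$.

Suppose that $\Xi$ has rank $u-d$, and choose a non-singular minor of that order. Fix the $d$ coordinates of $w$ outside its columns. The remaining coordinates map injectively to the $u-d$ entries of $\Xi w/\sigma\in\Z^u$ in its rows. So the inner sum is at most
\[
(7/\sigma)^d\Big(\sum_{l\in\Z}e^{-l^2/(2s^2)}\Big)^u\le2^{(L+3)d}(4s)^u .
\]
Rank $u-d$ requires some $d$ rows to lie in the span of the others. By \textbf{F3} this has probability at most $2^u(1-\kappa)^{d^2}$. Hence
\[
\sum_w\rho(w)^u\le(24s)^u\sum_{d\ge0}2^{(L+3)d}(1-\kappa)^{d^2}=2^{O(s\log s+L^2)}=2^{o(sL)},
\]
because $\log s\ll L\ll s$. \hfill$\blacksquare$

\begin{lemma}[Low-Rank Patterns in the Errors]\label{le:overlap}
Fix $K>0$. W.h.p.\ $E$ has the following property. Suppose that $M\in\{0,\pm1\}^{n\times S}$ has at most $Kk$ non-zero entries in each row and column, and that at least a third of its support lies in the support of $E$. Then $M$ has at most $16Kk\rank M$ non-zero entries.
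\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:overlap}:} A matrix of rank $r\ge1$ is determined by the $r$ rows and $r$ columns through a non-singular minor. By \textbf{F1}, at most $2^{(2K+o(1))Hr}$ matrices of rank $r$ meet the row and column bounds. If one of them has $N>16Kkr$ non-zero entries, then it meets the overlap condition with probability at most $2^N\epsilon^{N/3}\le\epsilon^{N/4}\le2^{-(4K-o(1))Hr}$. Sum over the matrices and over $r$. \hfill$\blacksquare$

The next proof follows the idea behind the overcrowding estimates of~\cite{HNguyen}.

\begin{lemma}[Small Singular Values]\label{le:sing}
Let $X\in\{0,1\}^{N\times u}$ have independent entries with atoms at most $1-\kappa$. Let $W\subseteq\R^N$ be a fixed subspace with $g=N-u-\dim W\ge0$, and let $d\ge1$. With probability at least $1-(u(1-\kappa)^g)^d$, there is a subspace $Z$, determined by $X$ and $W$, such that $\dim Z<d$ and
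\[
\dist(v,Z)\le2N\dist(Xv,W)\qquad\text{for all }v\in\R^u .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:sing}:} Every subspace of a coordinate space has a basis with entries in $[-1,1]$ that restricts to an identity matrix on some set of coordinates. This follows from Cramer's rule, applied to a minor of largest modulus.

Let $Z$ be spanned by the right singular vectors of $P_{W^\perp}X$ with singular values below $1/(2N)$. The inequality then holds. Suppose that $\dim Z\ge d$. Take a basis as above for a $d$-dimensional subspace of $Z$, with coordinate set $T$. Each column $x_{\cdot j}$ with $j\in T$ is then at distance less than $1/(2\sqrt N)$ from
$Y=W+\mathrm{span}\{x_{\cdot l}:l\notin T\}$.

Fix $T$, in at most $u^d$ ways, and condition on the other columns. Take a basis as above for $Y^\perp$, which has dimension at least $g$. Each of its vectors $y$ must satisfy $|y^\top x_{\cdot j}|<1/2$. Since $x_{\cdot j}$ is an integer vector, $g$ of its entries are then determined by the others. This has probability at most $(1-\kappa)^g$, independently for each $j\in T$. \hfill$\blacksquare$

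The next lemma is a real-valued, noisy version of the orthogonal lattice step of~\cite{NS}.

\begin{lemma}[Recovery of the Column Space]\label{le:lll}
Let $n>s$ and $L\ge6sn\log n$. W.h.p.\ over $(\beta^*,\eta)$, the following holds for all $A\in\{0,1\}^{n\times S}$ of rank $s$. On input $z=A\beta^*_S+\eta$, the space $V$ in Alg.~\ref{alg:lll} is the column space of $A$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:lll}:} Put $N=n^{2n}$, so that $Q=N^{2s+1}$. W.h.p.\ $\|\eta\|_\infty\le n\sigma\le1/Q$, and then $\|y-QA\beta^*_S\|_\infty\le2$. By \textbf{F2}, outside an event of probability at most $2(2N+1)^sN^{-2s}=o(1)$,
\begin{equation}\label{eq:dioph}
|x^\top\beta^*_S|>N^{-2s}\quad\text{for all non-zero }x\in\Z^S\text{ with }\|x\|_\infty\le N .
\end{equation}
By Cramer's rule, there are $n-s$ independent integer vectors $u$ with $A^\top u=0$ and $\|u\|_1\le(s+1)!\le n^n$. The corresponding lattice vectors have norm at most $3n^n$. If a lattice of rank $n$ has $l$ independent vectors of norm at most $R$, then the first $l$ vectors of an LLL-reduced basis have norm at most $2^{n/2}R$~\cite[Prop.~1.12]{LLL}. Hence, for $i\le n-s$, the vector $(u_i,u_i^\top y)$ has norm at most $\Lambda=3\cdot2^{n/2}n^n$. For large $n$ we have $3\sqrt n\Lambda\le N$. So $x=A^\top u_i$ satisfies
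\[
\|x\|_\infty\le\sqrt n\Lambda\le N,\qquad
|x^\top\beta^*_S|\le\frac{|u_i^\top y|+2\|u_i\|_1}{Q}\le\frac NQ=N^{-2s}.
\]
By~\eqref{eq:dioph}, $x=0$. The independent vectors $u_1,\dots,u_{n-s}$ therefore span the kernel of $A^\top$. \hfill$\blacksquare$

\begin{lemma}[Bernoulli Matrices Are Spread]\label{le:spread}
For every $\delta>0$ there are $\alpha,c,C>0$ with the following property. If $n\ge(1+\delta)(d+1)$, then an $n\times d$ i.i.d.\ Bernoulli($1/2$) matrix $M$ is $\alpha$-spread with probability at least $1-Ce^{-cn}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:spread}:} Multiply the rows of $[\,2M-\one\one^\top,\ \one\,]$ by independent random signs. The result $\Gamma$ is an $n\times(d+1)$ matrix of i.i.d.\ signs. By~\cite{LPRTV}, with probability at least $1-Ce^{-cn}$ it satisfies
\[
cn\|x\|_2\le\|\Gamma x\|_1\le\sqrt n\,\|\Gamma x\|_2\le Cn\|x\|_2\qquad\text{for all }x,
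\]
where $c,C$ depend only on $\delta$. For $x=(w,\sum_jw_j)$, the entries of $\Gamma x$ equal those of $2Mw$ up to sign, and $\|x\|_2\ge\|w\|_2$. The claim follows. \hfill$\blacksquare$

\end{document}
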